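# Prescribed rates in the consistency of posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Ramamoorthi observed that, even with i.i.d. observations, a posterior can be consistent at a point without being exponentially consistent there. We show how far this can go for densities on the unit interval. Given any sequence $r_n$ decreasing to 0, we construct one prior such that, for every true density and every radius $0<\epsilon<2$, the posterior probability outside the $L_1$ ball about the truth is almost surely $r_n$ up to an exponentially small error. We then characterize the null sequences that can be asymptotically equivalent to this probability for all radii. This is done at an atom of the prior, at any other point of its Kullback–Leibler support, and, when that support is uncountable, at all densities simultaneously. We also determine which deterministic sequences the posterior odds of a set bounded away from the truth can follow under the Kullback–Leibler condition alone.

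**Contents:** 1. Introduction. 2. Preliminaries. 3. An exponentially consistent prior. 4. Prescribed decrease to 0. 5. Necessary and sufficient conditions. 6. Posterior odds.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are drawn independently from a density $f_0$. Let $\Pi$ be a prior on densities and $\Pi_n$ the posterior after $n$ observations. Consistency at $f_0$ means that $\Pi_n\{f:\|f-f_0\|_1>\epsilon\}\to0$ almost surely for every $\epsilon>0$. We ask how this probability can approach 0.

We first recall what the general theory provides. Doob [7] proved consistency at almost every point under the prior, with no rate. Schwartz [13] combined a Kullback–Leibler (KL) support condition with a testing condition. For $L_1$ neighborhoods, sufficient conditions were given by Barron, Schervish and Wasserman [3], Ghosal, Ghosh and Ramamoorthi [8] and Walker [16]. These criteria all yield exponential decay. Barron [2] showed that, under the KL condition, exponential decay is equivalent to the existence of suitable tests outside sets of exponentially small prior probability.

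The KL condition alone does not give $L_1$ consistency. In the counterexample of [2, 3], consistency fails at the uniform density, and Bariletto and Walker [1] showed that it holds at every other member of that model. Choi and Ramamoorthi [4, Section 6] added to such a prior an atom at the point of inconsistency. Doob's theorem then gives consistency there, while Barron's theorem excludes an exponential rate. This is the closest earlier result to ours. It concerns one density, which is an atom of the prior, and it does not identify the rate.

We prove that for every $r_n\downarrow0$ there is a prior on the densities on $[0,1)$ such that, for **every** density $f_0$ and every $0<\epsilon<2$, almost surely for all large $n$,

$$\Big|\,\Pi_n\{f:\|f-f_0\|_1>\epsilon\}-r_n\Big|\le e^{-n\epsilon^2/5}.\tag{1.1}$$

Its KL support contains every density of finite entropy. Thus a posterior can be consistent everywhere and exponentially consistent nowhere. It can leave mass asymptotic to $1/\log\log n$, say, far from the truth, whatever the truth is. This differs from slow convergence theorems such as Devroye's [6], which concern the error of an estimator at a density chosen to defeat it.

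The use of finely oscillating densities comes from [2, 3]. We arrange the oscillations along graphs of polynomials over finite fields, using the interpolation property behind Joffe's $k$-wise independent variables [10] and Shamir's secret sharing [14]. Outside a rare event, a mixture of such densities has Bayes factor exactly 1 for $k$ observations and exactly 0 afterwards. The main difficulty is that this event need not be rare when $f_0$ is arbitrary. The priors are artificial, and their purpose is to mark the limits of general theorems.

Section 2 fixes notation. Section 3 constructs an auxiliary prior, and Section 4 proves (1.1), along with a version in which the rate depends on $f_0$. Section 5 gives the converses, for rates that do not depend on the radius. In particular, such a rate must be asymptotically monotone if it holds on a set of positive prior probability, but need not be so at a single point. Section 6 treats posterior odds without assuming consistency.

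## 2. Preliminaries

Let $\mathcal F$ be the set of Lebesgue densities on $[0,1)$, with the $L_1$ norm $\|\cdot\|$. The distribution with density $f_0$ is $P$, the empirical distribution is $P_n$, and "a.s." refers to $P^\infty$ unless stated otherwise. Put

$$L_n(f)=\prod_{i=1}^nf(X_i),\qquad m_n(A)=\int_AL_n\,d\Pi,\qquad \Pi_n(A)=\frac{m_n(A)}{m_n(\mathcal F)}.$$

Rescaling $\Pi$ does not change $\Pi_n$, so we allow priors to be finite nonzero measures. The process $J_n(A)=m_n(A)/L_n(f_0)$ is a nonnegative supermartingale. It is therefore a.s. bounded, and it stays at 0 once it reaches 0.

Write $A_\epsilon=\{f:\|f-f_0\|>\epsilon\}$ and $K(f_0,f)=\int f_0\log(f_0/f)$. The KL support of $\Pi$ consists of those $f_0$ for which $\Pi\{f:K(f_0,f)<\delta\}>0$ for all $\delta>0$.

**Definition 2.1.** The posterior is *exponentially consistent* at $f_0$ if, for each $\epsilon>0$, there is $\beta>0$ such that a.s. $\Pi_n(A_\epsilon)\le e^{-n\beta}$ for all large $n$. For a positive sequence $(r_n)$, it *has tail* $(r_n)$ at $f_0$ if $\Pi_n(A_\epsilon)/r_n\to1$ a.s. for every $0<\epsilon<2$.

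We use three standard facts. The first is Schwartz's bound, which follows from the strong law, Fubini's theorem and Fatou's lemma; see [9, Lemma 4.4.1].

**Proposition 2.2.** *If $\Pi\{f\in A:K(f_0,f)<\delta\}>0$, then $\liminf n^{-1}\log J_n(A)\ge-\delta$ a.s.*

The second is Doob's theorem [7]: if $B\subset\mathcal F$ is Borel, then $\Pi_n(B)\to1$ a.s. for $\Pi$-almost every $f_0\in B$. The third follows from McDiarmid's inequality [11]: if changing one observation changes $Z_n(X_1,\ldots,X_n)$ by at most $2/n$, then $Z_n-EZ_n\to0$ a.s.

A dyadic interval of level $m\ge0$ has the form $I=[i2^{-m},(i+1)2^{-m})\subset[0,1)$. For any interval, $u_I=1_I/|I|$. Let $\mathcal H$ be the countable set of densities that take rational values and are constant on the dyadic intervals of some level.

If a prior charges every point of $\mathcal H$, its KL support contains every $f_0$ with $\int f_0\log f_0<\infty$. Indeed, the dyadic histograms $h_m$ of $f_0$ satisfy
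$$K(f_0,h_m)=\int f_0\log f_0-\int h_m\log h_m\to0$$
by Fatou's lemma, and their values can be approximated by rationals.

## 3. An exponentially consistent prior

We need a prior that is exponentially consistent at every density, and whose marginal likelihood is very large whenever some observations are very close together.

For a dyadic interval $I$, put $\mu(I)=c|I|^{5/4}$, where $c=1-2^{-1/4}$. Then

$$\sum_I\mu(I)=1,\qquad \sum_I\mu(I)u_I(x)=1\quad\text{for all }x.\tag{3.1}$$

For a tuple $\mathbf I=(I_1,\ldots,I_s)$ of dyadic intervals, of length $s\ge0$, let

$$\mu(\mathbf I)=\prod_{i=1}^s\mu(I_i),\qquad b_{\mathbf I}=\frac{1+u_{I_1}+\cdots+u_{I_s}}{s+1}.$$

List $\{1/2,1\}\times\mathcal H$ as $(t_i,d_i)$, $i\ge1$. By inserting repetitions of $(1,1)$, arrange that $d_i\le i$ and that $d_i$ has at most $i$ jumps. A *word* $\omega$ is a finite, possibly empty, sequence of positive integers. Its *size* $l$ is their sum, so there are at most $2^l$ words of size $l$. Define elements of $\mathcal H$ recursively by

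$$f_{\mathbf I,\emptyset}=b_{\mathbf I},\qquad f_{\mathbf I,\omega i}=(1-t_i)f_{\mathbf I,\omega}+t_id_i .$$

The density $f_{\mathbf I,\omega}$ has at most $2s+l$ jumps, and

$$f_{\mathbf I,\omega}\le b_{\mathbf I}+l\le(s+1)(l+1)\,b_{\mathbf I}.\tag{3.2}$$

Give the pair $(\mathbf I,\omega)$ the weight $e^{-s^2-l^2}\mu(\mathbf I)$, and let $\Pi^0$ be the induced finite measure on $\mathcal H$. Write $\Pi^0_n$ for its posterior and $m_n^0=\int L_n\,d\Pi^0$. Since $t_i=1$ is allowed, $\Pi^0$ charges every point of $\mathcal H$.

**Lemma 3.1.** *Let $\kappa_n=e^{-n^2}c^n(n+1)^{-n}$. If $I_1,\ldots,I_s$, $s\le n$, are disjoint dyadic intervals containing $\nu_1,\ldots,\nu_s$ of the first $n$ observations, then*
$$m_n^0\ge\kappa_n\prod_{i=1}^s|I_i|^{5/4-\nu_i}.$$

*Proof.* Keep only the term of $m_n^0$ that corresponds to this tuple and the empty word. □

The last step of the next proof compares a density with a midpoint. This device is familiar from nonparametric maximum likelihood [12, 15], and it lets us do without the KL condition.

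**Proposition 3.2.** *For every $f_0\in\mathcal F$ and $0<\epsilon<2$,*
$$\limsup_{n\to\infty}n^{-1}\log\Pi_n^0(A_\epsilon)\le-\epsilon^2/4\quad a.s.$$

*Proof.* Fix $0<\gamma<\min(1,\epsilon)$. We work with the posterior on pairs $(\mathbf I,\omega)$.

*Step 1: tuples with $s>\gamma n$.* Let $T=\lceil2\log_2n\rceil$, and let $I_T(x)$ be the interval of level $T$ containing $x$. Let $S$ be the set of $i\le n$ such that $I_T(X_i)$ contains another of the first $n$ observations. By Lebesgue's differentiation theorem and dominated convergence,
$$E|S|/n\le\int\min\{1,nP(I_T(x))\}f_0(x)\,dx\to0.$$
Changing one observation changes $|S|$ by at most 2. Hence $|S|=o(n)$ a.s.

Given $\mathbf I$, let $\ell(x)$ be the length of its shortest entry containing $x$, with $\ell(x)=1$ if there is none. Then $b_{\mathbf I}\le1/\ell$. For each $i\in S$, mark one shortest entry containing $X_i$, if there is one. The marked entries form a tuple $\mathbf I'$ of length at most $|S|$. We have $(n+1)b_{\mathbf I'}\ge1$ everywhere, and $(n+1)b_{\mathbf I'}(X_i)\ge1/\ell(X_i)$ for $i\in S$.

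If $i\notin S$, then either $1/\ell(X_i)\le2^T$, or a shortest entry containing $X_i$ contains no other observation and is therefore unmarked. With $\phi(I)=1+\sum_{i\le n}u_I(X_i)$, it follows that
$$L_n(b_{\mathbf I})\le\{(n+1)2^T\}^n\,L_n(b_{\mathbf I'})\prod_{I\text{ unmarked}}\phi(I).$$

By (3.1), $\sum_I\mu(I)\phi(I)=n+1$. For each $s'\le|S|$, the sum of $\mu(\mathbf I')L_n(b_{\mathbf I'})$ over tuples of length $s'$ is at most $e^{|S|^2}m_n^0$. There are at most $2^s$ choices of marked positions. Therefore
$$\sum_{\mathbf I\text{ of length }s}\mu(\mathbf I)L_n(b_{\mathbf I})\le\{(n+1)2^T\}^n\{2(n+1)\}^se^{|S|^2}m_n^0.$$

Now sum over words, using (3.2) and $(l+1)^n\le n!\,e^{l+1}$. For an absolute constant $C$, the posterior probability of length $s$ is at most
$$C\,n!\,(s+1)^n\{(n+1)2^T\}^n\{2(n+1)\}^s\,e^{|S|^2-s^2}.$$
For $s>\gamma n$, the factor before the exponential is $e^{O(s\log s)}$, and eventually $|S|\le s/2$. So, a.s. for large $n$, the bound is at most $e^{-s^2/2}$ for all $s>\gamma n$, and its sum over these $s$ is at most $e^{-n}$.

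*Step 2: $s\le\gamma n$ and $l>n^{2/3}$.* Compare each word with the empty word by (3.2). These pairs have posterior probability at most
$$\sum_{l>n^{2/3}}2^le^{-l^2}\{(n+1)(l+1)\}^n.$$
Since $n<l^{3/2}$, for large $n$ every term is at most $e^{-l^2/2}$, and the sum is at most $e^{-n}$.

*Step 3: $s\le\gamma n$ and $l\le n^{2/3}$.* Choose a strictly positive $d\in\mathcal H$ with $\|d-f_0\|\le\gamma$, and an index $i^*$ with $(t_{i^*},d_{i^*})=(1/2,d)$. For $f=f_{\mathbf I,\omega}\in A_\epsilon$, put $\rho=2f/(f+d)$. Then $|\rho-1|\le1$, and by the Cauchy–Schwarz inequality,
$$\int(\rho-1)\,dP\le\gamma+\int d\,\frac{f-d}{f+d}=\gamma-\frac12\int\frac{(f-d)^2}{f+d}\le\gamma-\frac{(\epsilon-\gamma)^2}4 .$$

Partition $[0,1)$ into $N=\lceil n\sqrt\gamma\rceil$ intervals $Q$ with $P(Q)=1/N$, and let $D_n=\sum_Q|P_n(Q)-P(Q)|$. Since $ED_n\le\sqrt{N/n}$, McDiarmid's inequality gives $\limsup D_n\le\gamma^{1/4}$ a.s.

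For large $n$, each of our functions $\rho$ has at most $3\gamma n$ jumps. Raising it to 2 on the cells where it is not constant increases its $P$-integral by at most $6\sqrt\gamma$. The resulting function is constant on cells, so its integrals under $P_n$ and $P$ differ by at most $D_n$. Thus, a.s. for large $n$, simultaneously for all the pairs under consideration,
$$\int(\rho-1)\,dP_n\le-\beta,\qquad\text{where }\beta=(\epsilon-\gamma)^2/4-9\gamma^{1/4}.$$

Since $\rho\le e^{\rho-1}$, we get $L_n(f_{\mathbf I,\omega})\le e^{-n\beta}L_n(f_{\mathbf I,\omega i^*})$. Appending $i^*$ is injective and divides the prior weight by $e^{2li^*+(i^*)^2}=e^{o(n)}$. These pairs therefore contribute at most $e^{-n\beta+o(n)}$ to $\Pi_n^0(A_\epsilon)$.

Combine the three steps and let $\gamma\downarrow0$ along a sequence. □

## 4. Prescribed decrease to 0

### 4.1. Densities on graphs of polynomials

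Let $q=2^M$, $M\geq1$, and identify strings of $M$ binary digits with elements of the field $\mathbb F_q$. For $x\in[0,1)$, the *abscissa* $\xi(x)$ consists of the first $M$ digits of $x$, and $\zeta(x)$ consists of the next $M$ digits. For a polynomial $p$ over $\mathbb F_q$, put
$$g_p(x)=q\,1\{\zeta(x)=p(\xi(x))\}.$$
This density has average 1 on each interval of level $M$. It vanishes outside a set of measure $1/q$, which we call the *graph* of $p$. For $k\ge1$, let
$$G_n=q^{-k}\sum_{\deg p<k}L_n(g_p),$$
and let $z$ be the number of distinct abscissae among $X_1,\ldots,X_n$.

**Lemma 4.1.**

(a) *If $z=n\le k$, then $G_n=1$.*

(b) *If $G_n>0$, observations with a common abscissa lie in a common dyadic interval of length $q^{-2}$. If also $z\le k$, then $G_n=q^{n-z}$.*

(c) *If $G_n>0$, all $n$ observations lie in the graph of the Lagrange polynomial through any $\min(z,k)$ of them with distinct abscissae.*

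*Proof.* We have $G_n>0$ exactly when one polynomial of degree less than $k$ passes through all the points $(\xi(X_i),\zeta(X_i))$. Exactly $q^{k-v}$ such polynomials take given values at $v\le k$ distinct abscissae. The three assertions follow. □

Enumerate $\mathcal H\times\{1,2,\ldots\}$ without repetition as $(h_j,k_j)$, $j\ge1$, with $k_j\le j$. Choose $q_j=2^{M_j}$ so large that $h_j$ is constant on intervals of level $M_j$ and

$$\kappa_{2j}\sqrt{q_j}\ge(e\|h_j\|_\infty)^{2j}.\tag{4.1}$$

In particular $q_j\ge2^j$. Let $\Gamma_j$ be the law of the density $h_jg_p\in\mathcal H$ when $p$ is uniform among polynomials of degree less than $k_j$ over $\mathbb F_{q_j}$. Write $G_{j,n}$ and $z_j$ for the corresponding $G_n$ and $z$. Then
$$\int L_n\,d\Gamma_j=L_n(h_j)\,G_{j,n}.$$

**Lemma 4.2.** *For every $f_0\in\mathcal F$ there is $j_0$ such that, a.s. for all large $n$,*

$$L_n(h_j)\,\big|G_{j,n}-1\{n\le k_j\}\big|\le e^{-n}m_n^0\qquad\text{for all }j\ge j_0.\tag{4.2}$$

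*Proof.* Choose $j_0$ so that every set of Lebesgue measure at most $2^{-j_0}$ has $P$-probability at most $1/16$. Choose $B$ with $P\{f_0>B\}\le1/2$. We first exclude two events.

Suppose that $G_{j,n}>0$ for some $j_0\le j<n/2$. By Lemma 4.1(c), some set of at most $k_j<n/2$ observations determines a graph containing all the others. A union bound over $j$ and over this set shows that the probability is at most
$$n\,2^n\,16^{-n/2}=n2^{-n}.$$

Suppose next that $G_{j,n}>0$ and $z_j>k_j$ for some $j\ge n/2$. For every $i$, the observations other than $X_i$ still have at least $k_j$ distinct abscissae. They therefore determine a graph of measure $1/q_j$ that contains $X_i$. Except with probability at most $2^{-n}$, some $i\le n$ has $f_0(X_i)\le B$. So this second event has probability at most
$$2^{-n}+nB\sum_{j\ge n/2}2^{-j}.$$

Both bounds are summable, so a.s. neither event occurs for large $n$. Then the left side of (4.2) is zero if $j_0\le j<n/2$. By Lemma 4.1(a), it is also zero if $j\ge n/2$ and $z_j=n$.

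It remains to consider $j\ge n/2$ with $z_j<n$. We claim that

$$m_n^0\ge\kappa_n\sqrt{q_j}\,\max(1,G_{j,n}).\tag{4.3}$$

If $G_{j,n}=0$, apply Lemma 3.1 to an interval of length $1/q_j$ containing at least two observations. This gives $m^0_n\ge\kappa_nq_j^{3/4}$.

If $G_{j,n}>0$, then $z_j\le k_j$ and $G_{j,n}=q_j^{n-z_j}$. Suppose that $s$ of the abscissae are repeated, so $s\le n-z_j$. By Lemma 4.1(b), there are $s$ disjoint dyadic intervals of length $q_j^{-2}$ containing $n-z_j+s$ observations in all. Lemma 3.1 gives
$$m_n^0\ge\kappa_n\,q_j^{2(n-z_j)-s/2}\ge\kappa_n\,q_j^{3(n-z_j)/2},$$
which proves (4.3).

Finally, $n\le2j$ implies $\kappa_n\ge\kappa_{2j}$ and $L_n(h_j)\le\|h_j\|_\infty^{2j}$. Thus (4.1) and (4.3) give (4.2). □

### 4.2. The construction

**Theorem 4.3.** *Let $r_n:\mathcal F\to[0,1/2]$ be functions that decrease pointwise to 0. There is a prior $\Pi$ on $\mathcal H$, charging every point of $\mathcal H$, such that for every $f_0\in\mathcal F$ and $0<\epsilon<2$, a.s. for all large $n$,*
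$$\Big|\Pi_n(A_\epsilon)-\int r_n\,d\Pi_n\Big|\le e^{-n\epsilon^2/5}.$$

*Proof.* Put $\lambda_j=r_{k_j}(h_j)-r_{k_j+1}(h_j)$, and define a kernel on $\mathcal H$ by
$$W(h,\cdot)=\sum_{j:\,h_j=h}\lambda_j\Gamma_j.$$
Its total mass is $r_1(h)\le1/2$. Hence $\Pi=\sum_{i\ge0}\Pi^0W^i$ is a finite measure, and

$$\Pi=\Pi^0+\sum_jw_j\Gamma_j,\qquad w_j=\Pi\{h_j\}\lambda_j.\tag{4.4}$$

In particular $m_n(\mathcal F)\ge m_n^0>0$ and $\sum_jw_j<\infty$.

Fix $f_0$ and $\epsilon$, take $j_0$ from Lemma 4.2, and let $n\geq j_0$ be large. We integrate $L_n$ over $A_\epsilon$ against three groups of terms in (4.4).

(i) The measure $\sum_{j<j_0}w_j\Gamma_j$ has finite support in $\mathcal H$, so it is at most $C\Pi^0$ for some constant $C$. Together with $\Pi^0$, it contributes at most $(1+C)m_n^0\,\Pi_n^0(A_\epsilon)$.

(ii) If $j\ge j_0$ and $k_j<n$, the $j$th term contributes at most $w_je^{-n}m_n^0$, by (4.2).

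(iii) If $k_j\ge n$, every density charged by $\Gamma_j$ vanishes outside a set $E$ of measure at most $2^{-n}$. Its distance from $f_0$ is at least $2(1-P(E))$. For large $n$, therefore, $\Gamma_j(A_\epsilon)=1$ for all these $j$. By (4.2), the $j$th term contributes $w_jL_n(h_j)$, with error at most $w_je^{-n}m_n^0$.

The main terms in (iii) telescope:
$$\sum_{j:\,k_j\ge n}w_jL_n(h_j)=\sum_{h\in\mathcal H}\Pi\{h\}L_n(h)\,r_n(h).$$
Dividing by $m_n(\mathcal F)$, we obtain
$$\Big|\Pi_n(A_\epsilon)-\int r_n\,d\Pi_n\Big|\le(1+C)\Pi_n^0(A_\epsilon)+e^{-n}\sum_jw_j.$$
Proposition 3.2 completes the proof. □

**Corollary 4.4.** *For every sequence $r_n\downarrow0$ there is a prior, with every density of finite entropy in its KL support, such that for each $f_0\in\mathcal F$ and $0<\epsilon<2$, inequality (1.1) holds a.s. for all large $n$.*

*Proof.* Apply Theorem 4.3 to the constant functions $\min(r_n,1/2)$. □

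**Remark 4.1.** If $\log r_n=o(n)$, this posterior is consistent at every density, yet $\Pi_n(A_\epsilon)$ decays exponentially for no $f_0$ and no $0<\epsilon<2$. Each of the conditions (W), (BSW) and (GGR) of [4, Section 4] implies exponential decay on the KL support, as does the condition of Barron in [4, Theorem 3.11]. None of them is therefore necessary, even for consistency at every density.

The rate can also be made to depend on the truth. Let $R_n=\int r_n\,d\Pi_n$, and let $U$ be the closed ball of radius $\delta\in(0,2)$ about $f_0$. Split the integral over $U$ and $U^c$, and use $r_n\le1/2$ and Theorem 4.3 with radius $\delta$. This gives, a.s. for large $n$,

$$\tfrac13\inf_Ur_n\le R_n\le2\sup_Ur_n+e^{-n\delta^2/5}.\tag{4.5}$$

**Example 4.5.** Let $v_n$ be positive and increasing to $\infty$ with $v_n=o(n)$, and let $\psi:\mathcal F\to(0,\infty)$ be continuous. Take $r_n=\frac12e^{-v_n\psi}$. Letting $\delta\downarrow0$ in (4.5) shows that, for every $f_0$ and $0<\epsilon<2$,
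$$v_n^{-1}\log\Pi_n(A_\epsilon)\to-\psi(f_0)\quad\text{a.s.}$$

**Example 4.6.** Let $F\subset\mathcal F$ be closed and nonempty, and take $r_n(f)=(2n)^{-1}e^{-n\,\mathrm{dist}(f,F)}$. The posterior is consistent everywhere. By (4.5), it is exponentially consistent precisely at the densities outside $F$.

## 5. Necessary and sufficient conditions

To construct a prior for a single $f_0$, it is enough to treat $f_0=1$. Indeed, if $F_0$ is the distribution function of $f_0$, the map $g\mapsto f_0\cdot(g\circ F_0)$ preserves $L_1$ distances and KL divergences. It also matches likelihood ratios with those of the uniform sample $F_0(X_i)$. Two lemmas supply the building blocks.

**Lemma 5.1.** *Let $f_0=1$, let $a_n\downarrow0$, and let $q_k\ge2^k$ be any powers of 2. Let $\Lambda_k$ be the law of $g_p$ for a uniform polynomial of degree less than $k$ over $\mathbb F_{q_k}$, and put $\Lambda=\sum_k(a_k-a_{k+1})\Lambda_k$. For $0<\epsilon<2$, a.s. for all large $n$,*
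$$\int L_n\,d\Lambda=\int_{A_\epsilon}L_n\,d\Lambda=a_n.$$

*Proof.* Except with probability at most $\{(k+1)^2+1\}/q_k$, the points $X_1,\ldots,X_{k+1}$ have distinct abscissae and lie on no graph of degree less than $k$. Thus a.s., for all but finitely many $k$, we have $\int L_n\,d\Lambda_k=1\{n\le k\}$ for every $n$.

The remaining $k$ involve finitely many densities, each vanishing on a set of positive measure. Their likelihoods are eventually zero. Now sum over $k$, and note that $\|g_p-1\|=2(1-1/q_k)\to2$. □

**Lemma 5.2.** *Let $f_0=1$ and $0\le\eta_n\to0$. There are a prior $\Lambda^*$ on strictly positive densities and numbers $b_n>0$ such that*

(a) *$1$ is in the KL support of $\Lambda^*$ and is not an atom;*

(b) *$\log b_n=o(n)$, and $b_{n+1}\le e^{-\eta_n}b_n$ for all large $n$;*

(c) *a.s., $\int L_n\,d\Lambda^*\sim b_n$, and $\int_{A_\epsilon}L_n\,d\Lambda^*$ is exponentially small for each $\epsilon>0$.*

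*Proof.* Choose positive integers $N_1<N_2<\cdots$ with $\eta_n\le1/(4j)$ for $n\ge N_j$. Put
$$w_1=1,\qquad w_{j+1}=\tfrac12w_je^{-N_{j+1}},\qquad b_n=\sum_jw_je^{-n/j}.$$
Clearly $\log b_n=o(n)$. If $N_j\le n<N_{j+1}$, then $\sum_{i>j}w_i\le w_je^{-n/j}$, so the first $j$ terms make up at least half of $b_n$. Each of them loses a fraction of at least $1/(2j)$ when $n$ increases by one. Hence $b_{n+1}\le(1-1/(4j))b_n$, which proves (b).

Let $\beta_j=1/(32j^2)$. Choose positive integers $T_j$ so large that
$$\sum_{n\ge T_j}e^{-n\beta_j/2}\le2^{-j},\qquad e^{-n\beta_j}\le2^{-j}b_n/n\quad\text{for }n\ge T_j.$$
Set $E_j=[0,2^{-j}/T_j)$, and let $\Lambda^*$ put mass $w_j$ at
$$f_j=e^{-1/j}+(1-e^{-1/j})u_{E_j}.$$
Then $K(1,f_j)\le1/j$ and $1/(2j)\le\|f_j-1\|\le2/j$. This proves (a).

Since $\int\sqrt{f_j}\le(1-\|f_j-1\|^2/4)^{1/2}\le e^{-\beta_j}$, Markov's inequality gives
$$P^\infty\{L_n(f_j)>e^{-n\beta_j}\}\le e^{-n\beta_j/2}.$$
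So a.s. $L_n(f_j)\le e^{-n\beta_j}$ for all but finitely many pairs $(j,n)$ with $n\ge T_j$. Also, a.s. for all large $j$, none of the first $T_j$ observations falls in $E_j$, and then $L_n(f_j)=e^{-n/j}$ for $n<T_j$.

It follows that, for all large $n$,
$$|L_n(f_j)-e^{-n/j}|\le2^{-j}b_n/n\quad\text{for every }j.$$
This gives the first part of (c). The second part holds because only finitely many $f_j$ lie in $A_\epsilon$. □

Consider the following conditions on a positive sequence.

- **(M)** $\sup_{m\ge n}r_m/r_n\to1$; equivalently, $r_n$ is asymptotic to a nonincreasing sequence.
- **(R)** $\limsup r_{n+1}/r_n\le1$.
- **(S)** $\log r_n=o(n)$.

**Theorem 5.3.** *Let $0<r_n\to0$ and $f_0\in\mathcal F$.*

(1) *Some prior with an atom at $f_0$ has posterior tail $(r_n)$ at $f_0$ if and only if* (M) *holds.*

(2) *Some prior with $f_0$ in its KL support, and no atom there, has posterior tail $(r_n)$ at $f_0$ if and only if* (R) *and* (S) *hold.*

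(3) *Some prior with uncountable KL support has posterior tail $(r_n)$ at every density if and only if* (M) *and* (S) *hold.*

*Proof. Sufficiency.* For (1), take $f_0=1$ and the prior $\delta_1+\Lambda$, with $a_n=\sup_{m\ge n}r_m$ in Lemma 5.1. Eventually $\Pi_n(A_\epsilon)=a_n/(1+a_n)\sim r_n$.

For (3), apply Corollary 4.4 to the same sequence $a_n$. By (S), the error in (1.1) is $o(r_n)$.

For (2), apply Lemma 5.2 with $\eta_n=\log^+(r_{n+1}/r_n)$. Then $a_n=r_nb_n$ tends to 0 and is eventually nonincreasing. Change finitely many terms to make it nonincreasing, and take $\Pi=\Lambda^*+\Lambda$. Since $\log a_n=o(n)$, the two lemmas give $m_n(A_\epsilon)\sim a_n$ and $m_n(\mathcal F)\sim b_n$.

*Necessity of* (M). Suppose only that the tail is $(r_n)$ at each point of a Borel set $B$ with $\Pi(B)>0$. By separability, we may shrink $B$ so that it lies within distance $1/4$ of some density $g$. Let $A=\{f:\|f-g\|>1\}$. For each $f_0\in B$ we have $A_{5/4}\subset A\subset A_{3/4}$, so $\Pi_n(A)\sim r_n$ a.s.

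Now draw $f_0$ from $\Pi$ conditioned on $B$, and then draw the observations. Under the resulting law, $Z_n=m_n(A)/m_n(B)$ is a nonnegative supermartingale. By Doob's theorem, $Z_n/r_n\to1$ almost surely. For any choice of $m=m(n)\ge n$,
$$E\,\frac{Z_m/r_m}{Z_n/r_n}\le\frac{r_n}{r_m}.$$
Fatou's lemma gives $\liminf r_n/r_{m(n)}\ge1$, which is (M).

*Necessity of* (R). Suppose the tail is $(r_n)$ at $f_0$. The posterior is then consistent, so the predictive density $\hat f_n=\int f\,d\Pi_n$ tends to $f_0$ in $L_1$. Hence
$$J_{n+1}(\mathcal F)/J_n(\mathcal F)=\hat f_n(X_{n+1})/f_0(X_{n+1})\to1$$
in probability. Therefore
$$\frac{r_n}{r_{n+1}}\cdot\frac{J_{n+1}(A_1)}{J_n(A_1)}\to1$$
in probability. Its expectation is at most $r_n/r_{n+1}$, and Fatou's lemma gives (R).

*Necessity of* (S). Suppose the tail is $(r_n)$ at a point $f_0$ of the KL support that is not an atom. In case (3) such a point exists, since there are only countably many atoms. Given $\delta>0$, the set $\{f\in A_\epsilon:K(f_0,f)<\delta\}$ has positive prior mass for small $\epsilon$. Proposition 2.2 and the boundedness of $J_n(\mathcal F)$ give $\liminf n^{-1}\log r_n\ge-\delta$. Let $\delta\downarrow0$. □

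**Example 5.4.** The sequence $r_n=(2+\sin\sqrt n)/n$ satisfies (R) and (S), but not (M). It can be the posterior tail at any one chosen density. By the proof above, no prior has it as the tail throughout a set of positive prior probability.

## 6. Posterior odds

We finally drop consistency and ask what the KL condition by itself allows for a set that stays away from the truth.

**Theorem 6.1.** *Let $f_0\in\mathcal F$ and $y_n>0$. The following are equivalent.*

(i) *There are a prior with $f_0$ in its KL support, and a Borel set $A$ at positive $L_1$ distance from $f_0$, such that the odds $Y_n=\Pi_n(A)/\Pi_n(A^c)$ satisfy $Y_n/y_n\to1$ a.s.*

(ii) *$V_n=\sum_{i<n}\log^+(y_{i+1}/y_i)=o(n)$.*

*Proof.* Assume (i). By Pinsker's inequality [5], small KL neighborhoods of $f_0$ lie in $A^c$. Proposition 2.2 then gives $\log J_n(A^c)=o(n)$ a.s. Both $J_n(A)$ and $J_n(A^c)$ are a.s. positive for all $n$. For any fixed set $D$ of positive integers, the products
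$$\prod_{i<n,\ i\in D}\frac{J_{i+1}(A)}{J_i(A)},\qquad\prod_{i<n,\ i\notin D}\frac{J_{i+1}(A^c)}{J_i(A^c)}$$
are nonnegative supermartingales, and hence are a.s. bounded. Adding their logarithms yields

$$\sum_{i<n,\ i\in D}\log\frac{Y_{i+1}}{Y_i}\le O(1)-\log J_n(A^c)=o(n)\quad\text{a.s.}\tag{6.1}$$

Take $D=\{i:y_{i+1}>y_i\}$. Since $\log(Y_{i+1}/Y_i)=\log(y_{i+1}/y_i)+o(1)$, (ii) follows.

Conversely, assume (ii) and take $f_0=1$. The sequences
$$a_n=y_ne^{-V_n}/n,\qquad a_n'=e^{-V_n}/n$$
both decrease to 0. Let $\Lambda$ and $\Lambda'$ be the corresponding measures of Lemma 5.1, with field sizes $4^k$ and $2\cdot4^k$ respectively.

Obtain $\Lambda^*$ from Lemma 5.2 with $\eta_n=\sup_{m\ge n}(V_m+2\log m)/m$. This sequence decreases to 0, and
$$\sum_{i<n}\eta_i\ge(n-1)\eta_n\ge V_n+2\log n-\eta_1.$$
Hence $b_n=O(a_n'/n)$.

Put $\Pi=\Lambda+\Lambda'+\Lambda^*$, and let $A$ be the countable set of atoms of $\Lambda$. Its distance from $1$ is at least 1. Neither $\Lambda'$ nor $\Lambda^*$ charges $A$, since the densities of the first have different heights and those of the second are strictly positive. Thus a.s. $m_n(A)=a_n$ eventually and $m_n(A^c)\sim a_n'$. This proves (i). □

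**Example 6.2.** Let $y_n=\log(n+2)$ when $n$ is prime, and $y_n=1/\log(n+2)$ otherwise. Then $V_n=O(n\log\log n/\log n)$. So, under the KL condition, the posterior probability of a set bounded away from the truth can tend a.s. to 1 along the primes and to 0 along the other integers. By (6.1), with $D$ the odd integers, it cannot tend a.s. to 1 along the even integers and to 0 along the odd ones.
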